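\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Condition}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\mA{\mathcal A}
\def\mE{\mathcal E}
\def\mL{\mathcal L}
\def\mM{\mathcal M}
\def\mR{\mathcal R}
\def\E{\mathbb E}
\def\MED{\operatorname{MED}}
\def\AVE{\operatorname{AVE}}

\begin{document}
\title{\bfseries A Square-Root Law for Oracle Efficiency in Byzantine-Robust Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) can be as efficient as an oracle that knows the normal clients, provided that the abnormal clients follow the protocol. We study what remains of this property when messages are manipulated, on an arbitrary undirected network of $M$ clients. Call a group of $a\le M/2$ clients $k$-exposed if at most $k\sqrt{a/M}$ links leave it. Let $\mE(k)$ be the largest fraction of clients covered by disjoint $k$-exposed groups. If $f$ links are forged, every protocol loses a fraction $\mE(k)$ of the Fisher information, for any $k=o(f)$. We give a polynomial-time gossip algorithm for smooth convex $M$-estimation that loses at most a fraction $\mE(f\log^2M)$ of the sample, whenever this fraction stays below one half. Hence the oracle property is attainable if and only if the exposure vanishes, up to a squared logarithm in $f$. No condition on neighborhoods or on the spectral gap is involved. For the planar grid we find the exact threshold $f=o(\sqrt{M/\log\log M})$, which is almost the tolerance of a central server.
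\end{abstract}

\section{Introduction}
In decentralized federated learning (DFL), $M$ clients fit a common model by talking to their neighbors in a network. Two things can go wrong. A client may hold contaminated data, or it may be Byzantine and send whatever it likes. In both cases the statistical benchmark is the oracle estimator, which pools the data of the normal clients. A method has the oracle property if it reproduces this estimator up to $o_p(N^{-1/2})$, where $N$ is the total sample size. Robustness then costs nothing in asymptotic variance.

The available guarantees are of two kinds. Those of the first kind allow arbitrary messages and bound the optimization error, usually under conditions on every neighborhood \citep{fang,he,gaucher}. They do not determine the asymptotic variance. Those of the second kind give the oracle property, but only for contaminated data. In particular, \citet{wu} prove it for their adaptive DFL method when all clients follow the protocol, and they leave message manipulation as an open problem. With a server, the critical number of Byzantine clients is of order $\sqrt M$ \citep{yin,tu}. Without one, a Byzantine client can also falsify everything that it relays, so the answer must depend on the network.

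We identify the feature of the network that decides the answer. Standardize the local statistics to unit variance. The sum over a group $A$ then fluctuates by $\sqrt{|A|}$. An adversary who controls the set $\partial A$ of links leaving $A$ can shift this sum by that amount without being noticed. With $f$ links it can treat $f/|\partial A|$ such groups. The total shift reaches the standard deviation $\sqrt M$ of the overall sum when
\[
|\partial A|\le f\sqrt{|A|/M}.
\]
We prove that, up to logarithms in $f$, this is the only obstruction to efficiency. The data of such groups are useless to first order, and the remaining share of the sample can be used at full efficiency.

Our contributions are as follows. \textbf{Theoretically}, we prove an information bound for every network and every protocol, and we show that its constant is attained. This yields necessary and sufficient conditions for the oracle property that agree up to a squared logarithm in $f$. We also find the exact threshold of the planar grid, which shows that some diverging factor between the two conditions is unavoidable. \textbf{Algorithmically}, we propose network-weighted DFL (nDFL), in which each message is a single parameter vector. When the exposure vanishes, nDFL withstands the forged links together with any fixed fraction below $1/2$ of clients with contaminated data. It needs no initial estimator, and it allows many more clients than observations per client.

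Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:model} describes the problem and gives the information bound. Section~\ref{sec:robust} develops nDFL and its theory. Section~\ref{sec:examples} treats particular networks, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:review}
\textbf{Robust centralized learning.}
With $f$ Byzantine clients and $n$ observations per client, a server cannot estimate a mean more accurately than $f/(M\sqrt n)+N^{-1/2}$ in order \citep{yin}. For $f=o(\sqrt M)$, \citet{tu} prove asymptotic normality with efficiency approaching $3/\pi$; see also \citet{minsker} and \citet{wang}. Lower bounds in this area make different contaminated distributions coincide \citep{huber,chen}. We apply that device to groups of clients, and combine it with the classical simulation argument across a cut \citep{dolev}.

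\textbf{Robust decentralized learning.}
Robust aggregation within neighborhoods is studied by \citet{fang}, \citet{he} and \citet{gaucher}. \citet{zhang26} identify and remove clients whose data distributions deviate, assuming that the normal clients form a connected subgraph. \citet{wu} downweight such clients while keeping them as relays, an idea that we retain. In a sparse network some honest clients can always be cut off, so guarantees can only cover most clients. This almost-everywhere viewpoint is due to \citet{dwork}. On expanders and on specially built networks, most clients can communicate reliably and thereby imitate a server \citep{upfal,bafna}. These results do not cover general networks.

\textbf{Total variation and graph decomposition.}
Our gossip step is a smoothed subgradient step for a total variation penalty. This penalty was proposed for robust consensus by \citet{benameur} and for Byzantine-robust optimization by \citet{peng}. We set its strength by the size of noise sums, which leaves each forged link far less influence than a worst-case choice would. \citet{hutter} calibrate total variation denoising in a similar way. The comparison of a boundary with the square root of a volume goes back to \citet{imry}. Our main graph-theoretic tool is the tree decomposition of \citet{racke}.

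To our knowledge, no earlier result determines the optimal asymptotic variance under message manipulation on a general network, or characterizes the networks that admit the oracle property.

\section{DFL under Message Manipulation}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\Phi$ for the standard normal distribution function. Let $[y]_a=\max\{-a,\min(a,y)\}$. For a vector $x$ indexed by clients and a set $S$ of clients, let $x(S)=\sum_{m\in S}x_m$. Limits are taken as $M\to\infty$. The dimension $p$ and the parameter space are fixed, while the network, $n$, the distributions and the attack may depend on $M$. Positive constants $c$ and $C$ do not depend on $M$.

\subsection{Problem Description}
The clients $\mM=\{1,\dots,M\}$ are the vertices of a connected undirected graph with maximum degree $d$. For $A\subset\mM$, let $\partial A$ be the set of links with exactly one end in $A$. Client $m$ holds $n$ observations $\{(X_i,Y_i):i\in\mathcal S_m\}$, and $N=Mn$. Its loss is $\mL_m(\theta)=n^{-1}\sum_{i\in\mathcal S_m}\ell(X_i,Y_i;\theta)$, with a minimizer $\wh\theta_m$ over $\Theta\subset\mathbb R^p$. An unknown nonrandom set $\mA$ of $\varrho M$ clients is abnormal. The other clients are normal and share the target $\theta_0$. The oracle estimator is $\wh\theta_{\mA}=\arg\min_{\theta\in\Theta}\sum_{m\notin\mA}\mL_m(\theta)$.

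Communication proceeds in synchronous rounds. An \emph{attack of size $f\ge1$} selects at most $f$ links, possibly after seeing all the data. It then replaces the messages on these \emph{forged} links arbitrarily, in both directions. A \emph{Byzantine client} is an abnormal client all of whose links are forged. Thus $f'$ Byzantine clients amount to an attack of size at most $df'$. All other clients follow the protocol.

Let $\wh\theta^{(m)}$ be the output of client $m$. A protocol has the \emph{oracle property against $f$ forged links} if
\begin{equation}\label{eq:oracle}
M^{-1}\big|\{m:\sqrt N\|\wh\theta^{(m)}-\wh\theta_{\mA}\|>\epsilon\}\big|\to_p0
\end{equation}
for every $\epsilon>0$, every sequence of admissible distributions and every sequence of attacks of size $f$. Our impossibility results hold already in the \emph{Gaussian model}. There $\mA=\varnothing$, the $Y_i$ are independent $N(\theta_0,1)$ variables with $|\theta_0|\le1/2$, the loss is $(Y_i-\theta)^2/2$, and $\Theta=[-1,1]$.

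\subsection{The Exposure of a Network and the Information Bound}
A nonempty set $A\subset\mM$ is called \emph{$k$-exposed} if $|A|\le M/2$ and $|\partial A|\le k\sqrt{|A|/M}$. The \emph{exposure} of the network is the nondecreasing function
\[
\mE(k)=\max\Big\{M^{-1}\sum_j|A_j|:\ A_1,A_2,\dots\text{ are disjoint $k$-exposed sets}\Big\},
\]
with $\mE(k)=0$ if there is no such set. The next result places no limit on computation, communication or knowledge of the network.

\begin{theorem}[Information bound]\label{thm:lower}
In the Gaussian model, let disjoint $k$-exposed sets cover $\nu M$ clients, where $\nu<1$. Let $\theta_0$ be uniform on $[-H/\sqrt N,H/\sqrt N]$, where $0<H\le\sqrt N/2$. There is an attack of size $f$, depending on $\theta_0$, such that for every protocol, every uncovered client $m$ and every $z>0$,
\[
P\Big\{\sqrt{(1-\nu)N}\,|\wh\theta^{(m)}-\theta_0|\le z\Big\}\le2\Phi(z)-1+\frac1{H\sqrt{1-\nu}}+\frac{Hk}f .
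\]
\end{theorem}

If $k=o(f)$ and $\nu$ stays away from one, both remainders vanish as $H\to\infty$ slowly. The uncovered clients then do no better than the mean of $(1-\nu)N$ observations. The attack chooses its links without seeing the data. It can also be mounted by at most $f$ clients, one at the end of each forged link.

\section{Robust DFL}\label{sec:robust}
\subsection{Network Weights}
Theorem~\ref{thm:lower} suggests discarding the data of exposed groups. These groups may be exponentially many and may overlap. Moreover, we must control the noise in every set of clients at once, because the adversary picks its cut after seeing the data. The next lemma resolves both difficulties.

\begin{lemma}[Network weights]\label{lem:weights}
Suppose that $\mE(k)<1/2$. In polynomial time one can compute a number $\nu\le\mE(k)$, weights $\omega\in[0,1]^M$ with $\omega(\mM)\ge(1-\nu)M$, and a family $\mathcal F$ of at most $M^{C}$ nonempty sets of clients with the following property. Define
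\[
\|x\|_*=\max_{F\in\mathcal F}\frac{|x(F)|}{\sqrt{|F|}},\qquad\Lambda=\frac{3C_0\sqrt M\log M}{(1-2\nu)k},
\]
where $C_0\ge1$ is an absolute constant. Then, for all $x\in\mathbb R^M$ and all $S$ with $|S|\le M/2$,
\begin{equation}\label{eq:flat}
\Big|\sum_{m\in S}\omega_mx_m\Big|\le\Lambda\|x\|_*|\partial S|,\qquad\Big|\sum_{m\in\mM}\omega_mx_m\Big|\le\sqrt M\|x\|_* .
\end{equation}
\end{lemma}

We always have $\|x\|_*\le\|x\|$. For independent standard normal entries, $\|x\|_*$ is only $O_p(\sqrt{\log M})$. Hence the weighted noise in every set is small compared with the number of links leaving it.

\subsection{Clipped Gossip}
Suppose that client $m$ holds a nondecreasing function $\psi_m$, and that the clients seek a root of $\sum_m\psi_m$. Let $\phi(y)=[y/\tau]_1$ for a small $\tau>0$. Starting from $y_m^0=0$, they iterate
\begin{equation}\label{eq:gossip}
y_m^{t+1}=\Big[y_m^t-\alpha\Big\{\psi_m(y_m^t)+\sum_{l\sim m}\phi\big(y_m^t-y_{l\to m}^t\big)\Big\}\Big]_R .
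\end{equation}
Here $y_{l\to m}^t$ is the message received from neighbor $l$, which equals $y_l^t$ unless the link is forged. Client $m$ outputs the median of $y_m^0,\dots,y_m^{T-1}$, where $T$ is odd.

\begin{lemma}[Accuracy of clipped gossip]\label{lem:gossip}
Run \eqref{eq:gossip} on a graph with vertex set $V$, where $|V|\le M$ and at most $f$ links are forged. Suppose that $|\psi_m|+\deg(m)\le G$ on $[-R,R]$ for all $m$. For $\delta>0$, let
\[
\Delta=2f+\frac{M^2\tau}\delta+\frac{\alpha MG^2}\delta+\frac{2RM}{\alpha T}.
\]
Assume that $a\ge-R$ and $\xi\in\mathbb R^V$ satisfy (i) $\psi_m(y)\ge\xi_m$ for all $m$ and $y>a$; (ii) $|\xi(S)|\le|\partial S|/2$ whenever $|S|\le|V|/2$; and (iii) $\xi(V)>2\Delta$. Then the clients with output at least $a+\delta$ lie in a set $S$ with $|S|\le|V|/2$ and $|\partial S|\le4\Delta$.
\end{lemma}

The lemma is deterministic, and its mirror image bounds the outputs from below. We apply \eqref{eq:gossip} coordinatewise, with two choices of $\psi_m$:
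\[
\MED(z):\ \psi_m(y)=\frac{\omega_m\phi(y-z_m)}{2\Lambda\sqrt M};\qquad
\AVE_s(x):\ \psi_m(y)=\frac{\gamma_m\omega_m(y-x_m)}{2\Lambda s}.
\]
The first targets a weighted median of the inputs $z_m$. The second targets a weighted mean of the inputs $x_m$, at a scale $s>0$ and with trust weights $\gamma_m\in\{0,1\}$. With $f_0=k/\log^2M$, we set
\[
R=3\sup_{\theta\in\Theta}\|\theta\|+1,\quad G=(R+2)d\sqrt n,\quad\delta=\frac{1}{\sqrt N(\log M)^{1/4}},\quad\tau=\frac\delta{M^2},\quad\alpha=\frac{\delta f_0}{MG^2},
\]
and let $T$ be the least odd integer exceeding $2RM/(\alpha f_0)$.

\subsection{Network-Weighted Decentralized Federated Learning}
The nDFL method has two stages, summarized in Algorithm~\ref{alg}.

{\sc Stage 1.} The clients compute a median of their local estimators. A client whose own estimator is far from the result sets its trust weight to zero and continues as a relay.

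{\sc Stage 2.} The clients repeat a local gradient step, a robust mean and a median. The scale of the mean decreases geometrically, and the influence of the forged links decreases with it. The median keeps the set of misled clients from growing over the iterations.

\begin{algorithm}[htb]
\caption{Network-Weighted Decentralized Federated Learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Level $k$, radius $b$, learning rate $\eta\in(0,1)$, common starting point $\theta^{(0)}\in\Theta$.
\ENSURE Estimators $\wh\theta^{(m)}=\theta^{(J,m)}$, where $J=\lceil\eta^{-2}\log N\rceil$.
\STATE Obtain $\omega$ and $\Lambda$ from Lemma~\ref{lem:weights}, and set $\theta^{(0,m)}=\theta^{(0)}$.
\STATE Run $\MED(\wh\theta_1,\dots,\wh\theta_M)$, with outputs $\widetilde\theta_m$. Set $\gamma_m=1\{\|\wh\theta_m-\widetilde\theta_m\|_\infty\le3b\}$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $\varepsilon_j=N^{-1/2}+(1-\eta^2)^j$ and $s_j=(\log M)^{3/4}\sqrt M\varepsilon_j$.
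\STATE Each client computes $x_m=\theta^{(j,m)}-\eta\dot\mL_m(\theta^{(j,m)})$.
\STATE Run $\AVE_{s_j}(x)$, and then run $\MED$ on its outputs.
\STATE Each client projects its result onto $\Theta$ to obtain $\theta^{(j+1,m)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Dots denote derivatives in $\theta$. Conditions~\ref{c:convex}--\ref{c:score} below concern the normal clients only.

\begin{assumption}[Sampling and convexity]\label{c:convex}
The set $\Theta$ is compact and convex, and contains a ball of radius $c$ about $\theta_0$. The observations are independent, and identically distributed within each client. Each $\mL_m$ is convex on $\Theta$. Moreover, $\E_m\dot\ell(X,Y;\theta_0)=0$ and $\Omega_m=\E_m\ddot\ell(X,Y;\theta_0)\succeq cI_p$.
\end{assumption}
\begin{assumption}[Smoothness]\label{c:smooth}
Both $\dot\ell(X,Y;\cdot)$ and $\ddot\ell(X,Y;\cdot)$ are $L(X,Y)$-Lipschitz on $\Theta$, with $\E_mL^4(X,Y)\le C$.
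\end{assumption}
\begin{assumption}[Scores]\label{c:score}
Either (a) $\E_m\exp\{\|\dot\ell(X,Y;\theta_0)\|^2/C\}\le2$ for all $m$, or (b) $\E_m\|\dot\ell(X,Y;\theta_0)\|^8\le C$ for all $m$ and $M=O(n^2)$.
\end{assumption}
\begin{assumption}[Separation]\label{c:sep}
The radius satisfies $N^{-1/2}\le b\le\infty$. With probability tending to one, $\|\wh\theta_m-\theta_0\|_\infty\le b$ for all normal clients, and $\|\wh\theta_m-\theta_0\|_\infty>5b$ for all abnormal clients that are not Byzantine.
\end{assumption}
\begin{assumption}[Network]\label{c:net}
We have $k\ge f\log^2M$, $\mE(k)\le1/2-c$ and $\mE(k)+2\varrho\le1-c$.
\end{assumption}

Conditions~\ref{c:convex} and \ref{c:smooth} allow heterogeneous clients and follow those of \citet{wu}. Their oracle result needs $M\log^2N=o(n)$, which is stronger than the restriction in Condition~\ref{c:score}(b). Condition~\ref{c:sep} plays the role of their non-vanishing bias condition. It asks nothing of Byzantine clients. If all abnormal clients are Byzantine, it holds with $b=\infty$, and Condition~\ref{c:score}(a) then allows even $n=1$. Condition~\ref{c:net} is the only requirement on the network.

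Define the weighted oracle estimator $\wh\theta_\omega=\arg\min_{\theta\in\Theta}\sum_{m\notin\mA}\omega_m\mL_m(\theta)$. Its weights depend on neither the data nor the attack.

\begin{theorem}[Weighted oracle property of nDFL]\label{thm:upper}
Assume Conditions~\ref{c:convex}--\ref{c:net}, and let $\eta$ be a sufficiently small constant. With probability tending to one, the following holds simultaneously for all attacks of size $f$. There is a set $\mR$ of non-Byzantine clients with $\omega(\mR^c)\le CM/\log M$ such that
\[
\max_{m\in\mR}\|\wh\theta^{(m)}-\wh\theta_\omega\|\le\frac C{\sqrt N(\log M)^{1/4}} .
\]
In particular, $|\mR|/M\ge1-\mE(k)-C/\log M$.
\end{theorem}

Thus the attack has no first-order effect on the clients in $\mR$. Theorems~\ref{thm:lower} and \ref{thm:upper} together give our main conclusion.

\begin{corollary}[Square-root law]\label{cor:law}
Consider any sequence of networks.
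(a) If $\mE(f\log^2M)\to0$, then nDFL with $k=f\log^2M$ has the oracle property against $f$ forged links, under Conditions~\ref{c:convex}--\ref{c:sep} and $\varrho\le1/2-c$.
(b) If some protocol has the oracle property against $f$ forged links in the Gaussian model, then $\mE(k)\to0$ for every $k=o(f)$.
\end{corollary}

When the oracle property is out of reach, the two theorems give the exact loss of efficiency.

\begin{corollary}[Optimal asymptotic variance]\label{cor:var}
In the Gaussian model, suppose that $\mE(f\log^2M)\to\nu<1/2$ and $\mE(k')\to\nu$ for some $k'=o(f)$. Fix $z>0$, and let $P_m=P\{\sqrt{(1-\nu)N}|\wh\theta^{(m)}-\theta_0|\le z\}$.
(a) Under any attack of size $f$, nDFL with $k=f\log^2M$ has $P_m\ge2\Phi(z)-1-o(1)$ at all but $\{\nu+o(1)\}M$ clients.
(b) Under a suitable prior and attack of size $f$, every protocol has $P_m\le2\Phi(z)-1+o(1)$ at all but $\{\nu+o(1)\}M$ clients.
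\end{corollary}

Since $\nu<1/2$, both statements cover a majority of the clients. The effective sample size of the median client is therefore $(1-\nu)N$.

\subsection{The Choice of $k$}
The level $k$ can be chosen from the network alone. For each $k$, the construction in Lemma~\ref{lem:weights} reports a bound $\nu$ on the share of the sample that is given up. One may take the largest $k$ with an acceptable $\nu$, and the algorithm then tolerates every $f\le k/\log^2M$. Indeed, the proof of Theorem~\ref{thm:upper} uses $\mE(k)$ only as an upper bound on $\nu$. If $\mE(k)=0$, then $\omega\equiv1$ and no preprocessing is needed.

Stage 2 uses $O(\log N)$ gradient evaluations per client. The total number of communication rounds is $O(d^2Mk^{-2}N^{3/2}\log^6N)$. This is always polynomial in $N$, and it is $O(N^{3/2}\log^6N)$ when $k$ is of order $d\sqrt M$.

\section{Examples}\label{sec:examples}
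\subsection{Common Network Structures}
In the first three examples, $\mE(k)$ passes from zero to one within a constant factor of a critical level $k^*$. By Corollary~\ref{cor:law}, the oracle property is attainable if $f\le ck^*/\log^2M$, and unattainable if $f/k^*\to\infty$.
\begin{itemize}
\item \textbf{Expanders.} If $|\partial A|\ge cd|A|$ for $|A|\le M/2$, then $k^*=d\sqrt M$. This corresponds to $\sqrt M$ Byzantine clients, as with a server. With high probability, this case includes the Erd\H{o}s--R\'enyi graph with link probability at least $C\log M/M$.
\item \textbf{Circle networks.} Link each client to its $D\le M/4$ nearest neighbors on either side. Then $|\partial A|\ge cD\min(|A|,D)$ for $|A|\le M/2$, and arcs attain this order. Hence $k^*=D\min(D,\sqrt M)$. For fixed $D$, no protocol has the oracle property against a growing number of forged links.
\item \textbf{Planar grids.} In a square grid, $|\partial A|\ge\sqrt{|A|}$ whenever $A$ holds at most half of the vertices \citep{bollobas}. Hence $k^*=\sqrt M$, although the spectral gap is of order $1/M$.
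\item \textbf{A core with a periphery.} Let $(1-\nu)M$ clients form a bounded-degree expander, where $0<\nu<1/2$. Arrange the others in paths of $M^{1/3}$ clients, each attached by one link to its own core client. The paths are $M^{1/3}$-exposed. A $k$-exposed set $A$ with $a$ core clients has $ca\le|\partial A|\le k|A|/\sqrt M$. Hence $\mE(k)\to\nu$ for $M^{1/3}\le k=o(\sqrt M)$. For $f=M^{0.4}$, the optimal efficiency is exactly $1-\nu$ by Corollary~\ref{cor:var}. Merely deleting $f$ links would disconnect only $o(M)$ clients.
\end{itemize}

\subsection{The Exact Threshold of the Grid}
On the grid, squares of all sizes become exposed at the same level. An adversary gains a little by attacking many sizes at once, and this gain can be determined exactly.

\begin{theorem}[Threshold of the grid]\label{thm:grid}
Consider the Gaussian model on the $2^r\times2^r$ grid, so that $M=4^r$. A protocol with the oracle property against $f$ forged links exists if and only if
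\[
f=o\big(\sqrt{M/\log\log M}\big).
\]
\end{theorem}

Since $\mE(k)=0$ for all $k<\sqrt M$ on the grid, the factor $\log^2M$ in Corollary~\ref{cor:law}(a) cannot be replaced by $O(\sqrt{\log\log M})$, whatever the protocol.

\section{Conclusion}\label{sec:con}
We have shown that one isoperimetric function of the network governs the efficiency of DFL under message manipulation. It describes when the oracle property is attainable and how much information is lost otherwise. Several limitations remain. First, the general bounds differ by a factor $\log^2M$ in $f$, and Theorem~\ref{thm:grid} shows only that a factor of order $\sqrt{\log\log M}$ is needed. Second, nDFL assumes an undirected network that is known in advance, a fixed dimension, and exposure below one half. Third, it uses many more rounds than ordinary DFL on well-connected networks, and we have not studied its finite-sample behavior.

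\appendix
\section{Proofs}
We repeatedly use the following \emph{simulation principle}. Take any run of a protocol and any set $B$ of clients. Change the inputs of the clients in $B$, declare the links in $\partial B$ forged, and let all forged links deliver their original messages. Then nothing changes outside $B$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $A_1,A_2,\dots$ be the exposed sets. Write $\theta_0=h/\sqrt N$ and $x_j=\sqrt{|A_j|/M}$, and let $p_{j,h}$ be the density of the data in $A_j$. The standardized sum of these data is sufficient and has law $N(hx_j,1)$. Hence
\[
Z_j=\int\sup_{|h|\le H}p_{j,h}=1+\frac{2Hx_j}{\sqrt{2\pi}}\le1+Hx_j .
\]
The density $\bar p_j=Z_j^{-1}\sup_{|h|\le H}p_{j,h}$ does not depend on $h$. For each $|h|\le H$ there is a density $g_{j,h}$ with $\bar p_j=Z_j^{-1}p_{j,h}+(1-Z_j^{-1})g_{j,h}$.

The adversary selects each $A_j$ independently with probability $1-Z_j^{-1}\le Hx_j$. It draws fake data from $g_{j,h}$ for each selected set, forges the links leaving these sets, and simulates their clients on the fake data. The expected number of forged links is at most $\sum_jHx_j\cdot kx_j\le Hk$. If more than $f$ links would be needed, it does nothing. This has probability at most $Hk/f$, so it suffices to analyze the attack without the budget.

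Under that attack, an uncovered client behaves as in an attack-free run in which the sets $A_j$ hold independent data with densities $\bar p_j$. Its output is therefore a randomized estimator based on the other $(1-\nu)N$ observations. By sufficiency, it has the law of a randomized function of $X\sim N(h,\sigma^2)$, where $\sigma=(1-\nu)^{-1/2}$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For any function $\wh h$,
\[
P\{|\wh h(X)-h|\le z\sigma\}=\frac1{2H}\int_{\mathbb R}\int_{|h|\le H,\ |h-\wh h(x)|\le z\sigma}\varphi_\sigma(x-h)\,dh\,dx .
\]
The inner integral is at most $2\Phi(z)-1$ for $|x|\le H$, and at most $1-\Phi\{(|x|-H)/\sigma\}$ otherwise. The probability is thus at most $2\Phi(z)-1+\sigma/(H\sqrt{2\pi})$. Averaging over the randomization completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}
We use the following theorem of \citet{racke}; see also \citet{andersen}. In polynomial time one can find trees $T_i$, of polynomial total size, and probabilities $\pi_i$ with these properties. The leaves of each tree are the clients. Each tree node is mapped to a client, and each leaf to itself. Each tree edge is mapped to a network path joining the images of its ends. A tree edge that splits the leaves into $A$ and $A^c$ puts load $|\partial A|$ on every link of its path. On each link, the $\pi$-average of the total load is at most $C_0\log M$.

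Root $T_i$ at a centroid, so that each branch has at most $M/2$ leaves. For a tree edge $e$, let $A_e$ be the set of leaves below $e$. Within a tree, these sets are nested or disjoint. Let $U_i$ be the set of clients lying in no $k$-exposed $A_e$ of $T_i$. The maximal exposed sets $A_e$ are disjoint, so $\nu=\max_i|U_i^c|/M$ is at most $\mE(k)$. Put $\omega=\sum_i\pi_i1_{U_i}$. Let $\mathcal F$ consist of the sets $U_i$ and the nonempty sets $A_e\cap U_i$ with $e\in T_i$. Then $\omega(\mM)\ge(1-\nu)M$, and the second inequality in \eqref{eq:flat} is immediate.

Fix $S$ with $|S|\le M/2$. Label a tree node $1$ if its image lies in $S$, and $0$ otherwise. Let $\chi_i$ be the label of the root. Telescoping from the root to each leaf gives
\[
1_S=\chi_i+\sum_{e\in T_i}\sigma_e1_{A_e},
\]
where $\sigma_e\in\{0,\pm1\}$ is the difference of the labels at the ends of $e$. If $\sigma_e\ne0$, the path of $e$ contains a link of $\partial S$. Hence $c_i=\sum_{e\in T_i}|\sigma_e||\partial A_e|$ satisfies $\sum_i\pi_ic_i\le C_0|\partial S|\log M$.

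If $A_e\cap U_i$ is nonempty, then $A_e$ is not exposed, so $\sqrt{|A_e|}\le\sqrt M|\partial A_e|/k$. Therefore
\begin{equation}\label{eq:tree}
|x(S\cap U_i)-\chi_ix(U_i)|\le\|x\|_*\sqrt M\,c_i/k .
\end{equation}
Take $x\equiv1$, for which $\|x\|_*\le\sqrt M$. If $\chi_i=1$, we get $(1/2-\nu)M\le|U_i\setminus S|\le Mc_i/k$. Thus $\chi_i\le2c_i/\{(1-2\nu)k\}$ in all cases. For general $x$, combine this with \eqref{eq:tree} and $|x(U_i)|\le\sqrt M\|x\|_*$ to obtain
\[
|x(S\cap U_i)|\le\frac{3\sqrt M\|x\|_*c_i}{(1-2\nu)k}.
\]
Averaging over $i$ proves the first inequality in \eqref{eq:flat}.\qed

\subsection{Proof of Lemma~\ref{lem:gossip}}
Let $g$ vanish on $(-\infty,a]$ and have derivative $g'(y)=\min\{1,(y-a)_+/\delta\}$. Write $u_m^t=g'(y_m^t)$, and let $F_m^t$ be the expression in braces in \eqref{eq:gossip}. Since $g$ is nondecreasing and $g(-R)=0$, clipping to $[-R,R]$ does not increase $g$. Since $g'$ is $\delta^{-1}$-Lipschitz,
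\begin{equation}\label{eq:lyap}
\sum_mg(y_m^{t+1})\le\sum_mg(y_m^t)-\alpha\sum_mu_m^tF_m^t+\alpha^2MG^2/\delta .
\end{equation}
We bound $\sum_mu_m^tF_m^t$ from below. By (i), $u_m^t\psi_m(y_m^t)\ge u_m^t\xi_m$. An unforged link $\{m,l\}$ contributes
\[
(u_m^t-u_l^t)\,\phi(y_m^t-y_l^t)\ge|u_m^t-u_l^t|-\tau/\delta .
\]
Indeed, the left side equals $|u_m^t-u_l^t|$ if $|y_m^t-y_l^t|\ge\tau$. Otherwise it is nonnegative and the right side is not positive. A forged link contributes at least $-u_m^t-u_l^t\ge|u_m^t-u_l^t|-2$.

Sum \eqref{eq:lyap} over $t<T$, and use $0\le g\le2R$ on $[-R,R]$. By the triangle inequality, the averages $\bar u_m=T^{-1}\sum_tu_m^t$ satisfy
\[
\sum_m\xi_m\bar u_m+\sum_{\text{links }\{m,l\}}|\bar u_m-\bar u_l|\le\Delta .
\]
The left side equals $\int_0^1\Gamma(S_v)\,dv$, where $S_v=\{m:\bar u_m>v\}$ and $\Gamma(S)=\xi(S)+|\partial S|$. If $|S|\le|V|/2$, then (ii) gives $\Gamma(S)\ge|\partial S|/2$. Otherwise, (ii) for the complement and (iii) give $\Gamma(S)\ge\xi(V)>2\Delta$. In particular $\Gamma\ge0$, so $\Gamma(S_v)\le2\Delta$ for some $v<1/2$. For this $v$ we have $|S_v|\le|V|/2$ and $|\partial S_v|\le4\Delta$. A client with output at least $a+\delta$ has $\bar u_m\ge1/2$, so it lies in $S_v$.\qed

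\subsection{Proof of Theorem~\ref{thm:upper}}
Throughout, $M$ is large and $\kappa=(\log M)^{-1/4}$. All links of a Byzantine client are forged. We may therefore assume that these clients follow the protocol, provided that we remove them from $\mR$ at the end.

Condition~\ref{c:net} gives $f\le f_0$ and shows that $\Lambda f_0$ is of exact order $\sqrt M/\log M$. Some singleton is not $k$-exposed, so $1/\Lambda\le k/\sqrt M\le d$. By the choice of $\tau$, $\alpha$ and $T$, the last three terms of $\Delta$ total at most $3f_0$. Let $\gamma^*=1_{\mA^c}$ and $W=\sum_m\gamma^*_m\omega_m\ge cM$, and put $w_m=\gamma_m^*\omega_m/W$.

Call a set $B$ \emph{negligible} if $|B|\le M/2$ and $|\partial B|=O(f_0)$. Taking $x\equiv1$ in \eqref{eq:flat} shows that such a set has $\omega(B)=O(M/\log M)$. Every set satisfies $|B|\le\omega(B)+\nu M$. Hence a union of boundedly many negligible sets is negligible. The set of Byzantine clients is negligible.

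\medskip\noindent{\sc Step 1: the two routines.} We prove two claims for scalar inputs.

\emph{Claim A. Let $I$ be a compact interval that meets $[-R,R]$. Suppose that the clients with $z_m\in I$ have $\omega$-weight at least $\omega(\mM)/2+cM$. Under an attack of size $f$, the outputs of $\MED(z)$ are within $2\delta$ of $I$, outside a negligible set with at most $40f_0$ boundary links.}

Take $a=\max I+\delta$. Let $\xi_m=\pm\omega_m/(2\Lambda\sqrt M)$, with the plus sign when $z_m\in I$. In Lemma~\ref{lem:gossip}, (i) holds because $\tau\le\delta$, and (ii) follows from \eqref{eq:flat} and $\|\cdot\|_*\le\|\cdot\|$. Also $|\psi_m|\le d$ and $\Delta\le5f_0$. Finally $\xi(\mM)\ge c\sqrt M/\Lambda$, which has order $f_0\log M$, so (iii) holds. The lemma and its mirror image prove the claim.

\emph{Claim B. Suppose that $\gamma=\gamma^*$ and that at most $C_1f_0$ links are forged. Let $\bar x=\sum_mw_mx_m$. Suppose that $|\bar x|\le R$, $s\ge n^{-1/2}$ and $\|\gamma^*(x-\bar x)\|_*\le s/2$, with products taken entrywise. Then the outputs of $\AVE_s(x)$ are within $Cs/(\sqrt M\log M)+\delta$ of $\bar x$, outside a negligible set.}

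Here $\Delta\le(2C_1+3)f_0$. Put
\[
\zeta=5(2C_1+3)f_0\Lambda s/W=O\{s/(\sqrt M\log M)\},\qquad a=\bar x+\zeta,\qquad\xi_m=\psi_m(a).
\]
Then (i) is clear. Since $\|\gamma^*(a-x)\|_*\le s/2+\zeta\sqrt M\le s$, (ii) follows from \eqref{eq:flat}. Also $\xi(\mM)=W\zeta/(2\Lambda s)>2\Delta$. Lastly, \eqref{eq:flat} with $S=\{m\}$ gives $|\psi_m(\bar x)|\le d$. Hence $|\psi_m|\le d+R/(\Lambda s)\le G-d$ on $[-R,R]$. The lemma and its mirror image prove the claim.

\medskip\noindent{\sc Step 2: the good event.} Let $\mL_\omega=\sum_mw_m\mL_m$ and $L_m=n^{-1}\sum_{i\in\mathcal S_m}L(X_i,Y_i)$. With probability tending to one, the event in Condition~\ref{c:sep} and the following statements hold, for some constant $\mu>0$:
\begin{gather}
\sum_{m\notin\mA}L_m^2\le CM,\label{eq:e1}\\
\dot\mL_\omega(\wh\theta_\omega)=0,\quad\|\wh\theta_\omega-\theta_0\|\le\frac1{\kappa\sqrt N},\quad\langle\dot\mL_\omega(\theta),\theta-\wh\theta_\omega\rangle\ge\mu\|\theta-\wh\theta_\omega\|^2\ \text{ on }\Theta,\label{eq:e2}\\
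\big\|\{\gamma_m^*\dot\mL_m(\theta_0)\}_{m}\big\|_*\le(\log M)^{5/8}n^{-1/2}\ \text{ in each coordinate}.\label{eq:e3}
\end{gather}

The inequalities of Jensen and Chebyshev give \eqref{eq:e1}. As $w_m\le C/M$, it follows that $\dot\mL_\omega$ and $\ddot\mL_\omega$ are $C$-Lipschitz. Chebyshev's inequality also gives $\dot\mL_\omega(\theta_0)=O_p(N^{-1/2})$ and $\ddot\mL_\omega(\theta_0)=\sum_mw_m\Omega_m+o_p(1)$. Hence $\ddot\mL_\omega\succeq cI_p$ on a ball of fixed radius about $\theta_0$. By convexity, $\wh\theta_\omega$ is a stationary point within $O_p(N^{-1/2})$ of $\theta_0$, and Taylor's formula yields
\begin{equation}\label{eq:lin}
\wh\theta_\omega-\theta_0=-\Big(\sum_mw_m\Omega_m\Big)^{-1}\dot\mL_\omega(\theta_0)+o_p(N^{-1/2}).
\end{equation}
A fixed proportion of each segment from $\wh\theta_\omega$ to a point of $\Theta$ lies in that ball, and $\mL_\omega$ is convex along the rest. This proves \eqref{eq:e2}.

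The norm in \eqref{eq:e3} is a maximum of at most $M^C$ standardized sums of independent centered variables. Under Condition~\ref{c:score}(a), its mean is $O(\sqrt{\log M/n})$ by the sub-Gaussian maximal inequality. Under Condition~\ref{c:score}(b), symmetrize and apply that inequality conditionally on the data. This bounds the mean by $C(n^{-1}\log M\cdot\E\max_{m\notin\mA}v_m)^{1/2}$, where $v_m=n^{-1}\sum_{i\in\mathcal S_m}\|\dot\ell(X_i,Y_i;\theta_0)\|^2$. Since $\E(v_m-\E v_m)^4\le Cn^{-2}$, we have $\E\max_{m\notin\mA}v_m\le C+C(M/n^2)^{1/4}=O(1)$. Markov's inequality gives \eqref{eq:e3} in both cases. The rest of the proof is deterministic on this event.

\medskip\noindent{\sc Step 3: the trust weights.} Suppose that $b<\infty$. We have $\omega(\mA^c)-\omega(\mA)\ge(1-\nu-2\varrho)M\ge cM$. Claim A therefore gives $\|\widetilde\theta_m-\theta_0\|_\infty\le b+2\delta\le2b$ outside a negligible set. Let $B^*$ be the union of this set and the Byzantine clients. By Condition~\ref{c:sep}, $\gamma_m=\gamma_m^*$ outside $B^*$. If $b=\infty$, the same holds with $B^*$ equal to the set of Byzantine clients.

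\medskip\noindent{\sc Step 4: the iterations.} Put $q=1-\eta^2$, $q_0=1-\eta\mu/2$ and $D=\operatorname{diam}\Theta$. For small $\eta$ we have $q_0<q$. Moreover, \eqref{eq:e2} and the Lipschitz bound on $\dot\mL_\omega$ give
\begin{equation}\label{eq:contract}
\|\theta-\eta\dot\mL_\omega(\theta)-\wh\theta_\omega\|\le(1-2\eta\mu+C\eta^2)^{1/2}\|\theta-\wh\theta_\omega\|\le q_0\|\theta-\wh\theta_\omega\|\quad\text{on }\Theta .
\end{equation}
We show by induction that there are points $\theta^{(j)}\in\Theta$ and negligible sets $B_j$, with $|\partial B_j|\le40pf_0$, such that
\begin{equation}\label{eq:ind}
\max_{m\notin B_j}\|\theta^{(j,m)}-\theta^{(j)}\|\le C_2\kappa\varepsilon_j,\qquad\|\theta^{(j)}-\wh\theta_\omega\|\le Dq^j+C_3\kappa\varepsilon_j .
\end{equation}
The constants $C_2$ and $C_3$ are chosen below and do not depend on $j$. For $j=0$, take $B_0=\varnothing$.

Assume \eqref{eq:ind}, and apply the simulation principle to the call of $\AVE_{s_j}$ with $B=B_j\cup B^*$. Give each client in $B$ the iterate $\theta^{(j)}$ and the trust weight $\gamma_m^*$. In the modified run, $\gamma=\gamma^*$, the first bound in \eqref{eq:ind} holds for all clients, and at most $C_1f_0$ links are forged, with $C_1=80p+2$. Let $\bar x=\sum_mw_mx_m$ in this run. The map $\theta\mapsto\theta-\eta\dot\mL_m(\theta)$ is $(1+L_m)$-Lipschitz. Hence \eqref{eq:e1} and \eqref{eq:contract} give
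\begin{equation}\label{eq:xbar}
\|\bar x-\wh\theta_\omega\|\le q_0\|\theta^{(j)}-\wh\theta_\omega\|+CC_2\kappa\varepsilon_j .
\end{equation}
The right side is at most $D+1$, so $\|\bar x\|\le R$.

By \eqref{eq:e2} and \eqref{eq:ind}, all iterates are within $C\varepsilon_j/\kappa$ of $\theta_0$. Thus, for normal $m$, the vector $x_m-\theta_0$ differs from $-\eta\dot\mL_m(\theta_0)$ by at most $C(1+L_m)\varepsilon_j/\kappa$. Use \eqref{eq:e1}, \eqref{eq:e3}, $\|\cdot\|_*\le\|\cdot\|$ and $\sqrt M\varepsilon_j\ge n^{-1/2}$. In each coordinate, uniformly in $j$,
\[
\|\gamma^*(x-\theta_0)\|_*\le(\log M)^{5/8}n^{-1/2}+C\sqrt M\varepsilon_j/\kappa=o(s_j).
\]
The second inequality in \eqref{eq:flat} gives $\sqrt M|\bar x-\theta_0|\le(M/W)\|\gamma^*(x-\theta_0)\|_*$. Hence $\|\gamma^*(x-\bar x)\|_*\le s_j/2$, and Claim B applies.

It follows that, in the actual run, the outputs of $\AVE_{s_j}$ are within $C\kappa\varepsilon_j$ of $\bar x$ outside a negligible set. Neither this $C$ nor the bound on the boundary depends on $j$, $C_2$ or $C_3$. A negligible set has weight $o(M)$, so Claim A applies to the subsequent median in each coordinate. Its outputs are within $C\kappa\varepsilon_j$ of $\bar x$ outside a negligible set $B_{j+1}$ with $|\partial B_{j+1}|\le40pf_0$.

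Let $\theta^{(j+1)}$ be the projection of $\bar x$ onto $\Theta$. Projection is nonexpansive and $\varepsilon_{j+1}\ge q\varepsilon_j$. So the first bound in \eqref{eq:ind} holds at $j+1$ with $C_2=C/q$. By \eqref{eq:xbar}, the second holds once $(q-q_0)C_3\ge CC_2$. This completes the induction.

Finally, $q^J\le1/N$. Let $\mR$ be the set of non-Byzantine clients outside $B_J$. Then \eqref{eq:ind} at $j=J$ gives the error bound, and $|\mR|\ge\omega(\mM)-\omega(\mR^c)$ gives the bound on $|\mR|$.\qed

\subsection{Proofs of Corollaries~\ref{cor:law} and \ref{cor:var}}
For Corollary~\ref{cor:law}(a), note that \eqref{eq:lin} also holds for $\wh\theta_{\mA}$, with equal weights on the normal clients. Since $\sum_m(1-\omega_m)^2\le\sum_m(1-\omega_m)=o(M)$, the two linear terms differ by $o_p(N^{-1/2})$. Theorem~\ref{thm:upper} then gives \eqref{eq:oracle}.

For part (b), suppose that $k=o(f)$ and that $\mE(k)\ge\epsilon$ along a subsequence, where $0<\epsilon\le1/4$. Exposed sets have at most $M/2$ elements, so some disjoint family of them covers a fraction $\nu\in[\epsilon,3/4]$. Apply Theorem~\ref{thm:lower} with $z=\sqrt{1-\nu}$ and $H\to\infty$ slowly. Each of at least $M/4$ clients then has
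\[
P\{\sqrt N|\wh\theta^{(m)}-\theta_0|\le1\}\le2\Phi(\sqrt{1-\epsilon})-1+o(1).
\]
Under \eqref{eq:oracle}, the average of these probabilities would tend to $2\Phi(1)-1$, a contradiction.

Corollary~\ref{cor:var}(b) is Theorem~\ref{thm:lower} at level $k'$, with $H\to\infty$ slowly. For part (a), $\wh\theta_\omega$ equals the weighted sample mean with probability tending to one. This mean is normal and unbiased, with variance
\[
\frac{\sum_m\omega_m^2}{n\,\omega(\mM)^2}\le\frac1{n\,\omega(\mM)}\le\frac{1+o(1)}{(1-\nu)N}.
\]
Theorem~\ref{thm:upper} gives $\sum_m\omega_mP(m\notin\mR)=o(M)$. Hence $P(m\notin\mR)=o(1)$ uniformly over a set of clients with weight, and thus cardinality, at least $\{1-\nu-o(1)\}M$.\qed

\subsection{Proof of Theorem~\ref{thm:grid}}
A \emph{square} is a dyadic square $Q$ of the grid, with side $s=s_Q$. Its four quadrants are its \emph{children}. Note that $\log r\sim\log\log M$.

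\medskip\noindent{\sc Sufficiency.} Let $K^2=32\log r$, so that $Kf=o(\sqrt M)$. Let $\bar Y_m$ and $\bar Y$ be the local and overall sample means. For a candidate value $t$, put $Z_m=\sqrt n(\bar Y_m-t)$. Define recursively
\[
W_{\{m\}}=Z_m,\qquad V_Q=[W_Q]_{Ks_Q},\qquad W_Q=\sum_{Q'\text{ child of }Q}V_{Q'}.
\]
Write $V(t)$ for the value $V_Q$ at the whole grid. It is nonincreasing in $t$.

\emph{Clipping has no first-order effect.} Let $t=\theta_0+h/\sqrt N$ with $h$ fixed, so that $Z_m\sim N(-h/\sqrt M,1)$. Each $W_Q$ is an odd Lipschitz function of $(Z_m)_{m\in Q}$ with partial derivatives in $[0,1]$. Hence $|\E W_Q|\le s^2|h|/\sqrt M\le Ks/2$ for large $M$. Gaussian concentration then gives
\[
P(|W_Q|>Ks)\le2e^{-K^2/8}=2r^{-4}.
\]
The difference $D_Q=W_Q-V_Q$ is also odd, and its partial derivatives lie in $[0,1\{|W_Q|>Ks\}]$ almost everywhere. The Gaussian Poincar\'e inequality gives $\operatorname{Var}D_Q\le2s^2r^{-4}$. Integrating the derivative of $\E D_Q$ from $0$ to $h$ gives $|\E D_Q|\le2|h|s^2r^{-4}/\sqrt M$. The $M/s^2$ squares of side $s$ are independent, so the sum of their $D_Q$ has $L^2$-norm $O(\sqrt M/r^2)$. There are $r+1$ side lengths. Therefore
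\[
V(t)=\sum_mZ_m-\sum_QD_Q=\sqrt M\big\{\sqrt N(\bar Y-t)+o_p(1)\big\}.
\]
Fix $\epsilon>0$. Apply this on a finite set of values of $h$ with spacing $\epsilon/2$, and use monotonicity and the tightness of $\sqrt N(\bar Y-\theta_0)$. With probability tending to one,
\begin{equation}\label{eq:sign}
V(t)\ge\frac{\epsilon\sqrt M}4\ \text{ for }t\le\bar Y-\frac\epsilon{\sqrt N},\qquad V(t)\le-\frac{\epsilon\sqrt M}4\ \text{ for }t\ge\bar Y+\frac\epsilon{\sqrt N}.
\end{equation}

\emph{The protocol.} The clients evaluate the recursion from the bottom up, for every $t\in[-1,1]$ that is a multiple of $1/N$. Suppose that each client $m$ of a child $Q'$ holds an estimate $z_m$ of $V_{Q'}$. The clients of $Q$ run \eqref{eq:gossip} on the links inside $Q$, with
\[
\psi_m(y)=1\{m\in Q'\}\phi(y-z_m)/(2s_Q).
\]
Each client adds its four outputs and clips the sum at $Ks_Q$. At the top, the clients make one more pass, with $Q'=Q$ equal to the whole grid. Client $m$ returns the least $t$ whose final value is not positive, or $1$ if there is none. Take $R=K\sqrt M$, $G=5$ and $\delta=1/M$. Choose $\tau\le\delta$, $\alpha\le\tau/5$ and $T$ so that the last three terms of $\Delta$ total at most $1/128$.

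\emph{The effect of the attack.} Call $Q$ \emph{broken} if it contains more than $s_Q/512$ forged links. Put $e_Q=0$ for singletons, $e_Q=2Ks_Q$ for broken squares, and $e_Q=\sum_{Q'}(e_{Q'}+2\delta)$ otherwise, where the sum is over the children. We claim that, for each $t$, at least three quarters of the clients in $Q$ hold a value within $e_Q$ of $V_Q$.

This is clear for singletons and broken squares. Otherwise, assume it for a child $Q'$. Apply Lemma~\ref{lem:gossip} inside $Q$ with $a=V_{Q'}+e_{Q'}+\delta$. Let $\xi_m=1/(2s)$ for the accurate clients in $Q'$, $\xi_m=-1/(2s)$ for the other clients in $Q'$, and $\xi_m=0$ elsewhere. Within $Q$, a set with $|S|\le s^2/2$ has $|\partial S|\ge\sqrt{|S|}\ge|S|/s$, which gives (ii). Also $\xi(Q)\ge s/16$ and $\Delta\le s/128$, which gives (iii). So at most $4\Delta s\le s^2/32$ clients obtain too large a value. Counting both directions and all four children proves the claim.

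The maximal broken squares are disjoint, so their sides total at most $512f$. For the whole grid, therefore, $e_Q\le1024Kf+3=o(\sqrt M)$. In the last pass $\Delta=o(\sqrt M)$. Hence, for each $t$, all but $8\Delta\sqrt M=o(M)$ clients end within $o(\sqrt M)$ of $V(t)$.

Let $t_+$ be the least candidate above $\bar Y+\epsilon/\sqrt N$, and $t_-$ the greatest below $\bar Y-\epsilon/\sqrt N$. By \eqref{eq:sign}, all but $o(M)$ clients have a negative value at $t_+$, so they return at most $t_+$. Since $\alpha\le\tau/5$, every update is nondecreasing in the current state, the inputs and the received messages. Thus each client's values at all $t\le t_-$ are bounded below by its value in a single run, namely the run at $t_-$ in which every forged message is $-\infty$. By \eqref{eq:sign}, this value is positive for all but $o(M)$ clients. These clients return more than $t_-$. This proves \eqref{eq:oracle}.

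\medskip\noindent{\sc Necessity.} Now let $K^2=(\log r)/2$ and $\theta_0=0$. If the condition on $f$ fails, there is an $\epsilon\in(0,1)$ with $f\ge8\epsilon\sqrt M/K$ along a subsequence. Let $J=\lfloor r/2\rfloor$, and consider only the squares with side in $\{2,4,\dots,2^J\}$. Put
\[
v_Q=\frac K{s_Q}1_Q\in\mathbb R^M,\qquad q_Q=\frac{\epsilon s_Q}{KJ\sqrt M}.
\]
Select each square independently with probability $q_Q$, and let $u$ be the sum of the selected vectors $v_Q$. Every entry of $\E u$ equals $\epsilon/\sqrt M$. The total shift $X=u(\mM)$ has mean $\epsilon\sqrt M$ and variance at most $K2^J\epsilon\sqrt M=o(M)$.

\emph{The shift cannot be detected reliably.} Let $x_Q=\langle u,v_Q\rangle$ and $\Psi=\sum_Qq_Q(e^{x_Q}-1-x_Q)\ge0$. We first show that $\E\Psi\to0$. The product $z_{QQ'}=\langle v_Q,v_{Q'}\rangle$ is zero for disjoint squares. For nested squares it equals $K^2$ times the ratio of the smaller side to the larger. By independence, $\E e^{x_Q}\le\exp(a_Q+b_Q)$, where $a_Q=\E x_Q=\epsilon Ks_Q/\sqrt M$ and
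\[
b_Q=\sum_{Q'}q_{Q'}\big(e^{z_{QQ'}}-1-z_{QQ'}\big)\le e^{K^2}\sum_{Q'}q_{Q'}z_{QQ'}^2\le3K^4e^{K^2}q_Q .
\]
In the last sum, the squares inside $Q$ contribute at most $2K^4q_Q$, and those strictly containing $Q$ contribute at most $K^4q_Q$, both by geometric series. Both $a_Q$ and $b_Q$ tend to zero uniformly, so $\E(e^{x_Q}-1-x_Q)\le3b_Q+2a_Q^2$. Since $\sum_Qq_Q^2=\epsilon^2/(K^2J)$ and $\sum_Qq_Qa_Q=\epsilon^2$, we obtain
\[
\E\Psi\le9K^2e^{K^2}/J+2\max_Qa_Q\to0 .
\]
The event $\mathcal G=\{\epsilon\sqrt M/2\le X\le2\epsilon\sqrt M,\ \Psi\le1\}$ thus has probability tending to one.

Draw the selection conditionally on $\mathcal G$, and add $u_m/\sqrt n$ to each observation of client $m$. The likelihood ratio of the shifted data to the original data has second moment $\E\exp\langle u,u'\rangle$, where $u$ and $u'$ are independent conditioned draws. Removing the conditioning on $u'$ bounds this by
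\[
P(\mathcal G)^{-1}\sup_{\mathcal G}\exp\Big\{\sum_Qq_Q(e^{x_Q}-1)\Big\}=P(\mathcal G)^{-1}\sup_{\mathcal G}\exp\big(\epsilon X/\sqrt M+\Psi\big)=O(1).
\]
Suppose that a protocol satisfies \eqref{eq:oracle} in the absence of an attack. By the Cauchy--Schwarz inequality, the same is true on the shifted data. That is, all but $o_p(M)$ clients return a value within $\epsilon/(4\sqrt N)$ of the shifted sample mean.

\emph{The attack.} Let $U$ be the union of the selected squares. On $\mathcal G$ we have $|\partial U|\le4X/K\le f$ and $|U|\le2^JX/K=o(M)$. The adversary forges $\partial U$ and simulates the clients in $U$ on their shifted data. All but $o_p(M)$ clients then return a value within $\epsilon/(4\sqrt N)$ of the shifted mean. That mean exceeds $\bar Y$ by $X/(M\sqrt n)\ge\epsilon/(2\sqrt N)$, so \eqref{eq:oracle} fails.\qed

\begin{thebibliography}{99}\small
\bibitem[Andersen and Feige(2009)]{andersen} Andersen, R. and Feige, U. (2009). Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.
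\bibitem[Bafna and Minzer(2025)]{bafna} Bafna, M. and Minzer, D. (2025). Constant degree networks for almost-everywhere reliable transmission. arXiv:2501.00337.
\bibitem[Ben-Ameur et al.(2016)]{benameur} Ben-Ameur, W., Bianchi, P. and Jakubowicz, J. (2016). Robust distributed consensus using total variation. \emph{IEEE Transactions on Automatic Control}, 61.
\bibitem[Bollob\'as and Leader(1991)]{bollobas} Bollob\'as, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 11.
\bibitem[Chen et al.(2018)]{chen} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46.
\bibitem[Dolev(1982)]{dolev} Dolev, D. (1982). The Byzantine generals strike again. \emph{Journal of Algorithms}, 3.
\bibitem[Dwork et al.(1988)]{dwork} Dwork, C., Peleg, D., Pippenger, N. and Upfal, E. (1988). Fault tolerance in networks of bounded degree. \emph{SIAM Journal on Computing}, 17.
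\bibitem[Fang et al.(2022)]{fang} Fang, C., Yang, Z. and Bajwa, W. U. (2022). BRIDGE: Byzantine-resilient decentralized gradient descent. \emph{IEEE Transactions on Signal and Information Processing over Networks}, 8.
\bibitem[Gaucher et al.(2024)]{gaucher} Gaucher, R., Dieuleveut, A. and Hendrikx, H. (2024). Unified breakdown analysis for Byzantine robust gossip. arXiv:2410.10418.
\bibitem[He et al.(2022)]{he} He, L., Karimireddy, S. P. and Jaggi, M. (2022). Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.
\bibitem[Huber(1964)]{huber} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35.
\bibitem[H\"utter and Rigollet(2016)]{hutter} H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}.
\bibitem[Imry and Ma(1975)]{imry} Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Physical Review Letters}, 35.
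\bibitem[Minsker(2019)]{minsker} Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. \emph{Electronic Journal of Statistics}, 13.
\bibitem[Peng et al.(2021)]{peng} Peng, J., Li, W. and Ling, Q. (2021). Byzantine-robust decentralized stochastic optimization over static and time-varying networks. \emph{Signal Processing}, 183.
\bibitem[R\"acke(2008)]{racke} R\"acke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. In \emph{ACM Symposium on Theory of Computing}.
\bibitem[Tu et al.(2021)]{tu} Tu, J., Liu, W., Mao, X. and Chen, X. (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. \emph{Journal of Machine Learning Research}, 22.
\bibitem[Upfal(1994)]{upfal} Upfal, E. (1994). Tolerating a linear number of faults in networks of bounded degree. \emph{Information and Computation}, 115.
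\bibitem[Wang et al.(2023)]{wang} Wang, C., Zhu, X. and Zhu, L. (2023). Byzantine-robust distributed one-step estimation. arXiv:2307.07767.
\bibitem[Wu et al.(2025)]{wu} Wu, S., Wang, F., Gao, Y. and Wang, H. (2025). Adaptive decentralized federated learning for robust optimization. arXiv:2512.02852.
\bibitem[Yin et al.(2018)]{yin} Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{International Conference on Machine Learning}.
\bibitem[Zhang et al.(2026)]{zhang26} Zhang, S., Qian, C., Liu, X. and Zou, C. (2026). Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach. arXiv:2604.10013.
\end{thebibliography}
\end{document}
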